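# Splitting a Structure Tensor at Its Smallest Element: A Short Proof for Integer Matrix Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Allocating an indivisible resource often amounts to filling in a $(0,1)$-matrix with prescribed row sums, column sums and zeros. Mo, Chen, Khong and Qiu proved that this is possible exactly when the totals agree and a certain structure tensor is nonnegative. We prove their theorem by one induction on the number of columns, with no case distinction in the inductive step. The columns are split at a smallest nontrivial element of the tensor. However the row sums are then divided within the obvious bounds, both parts again have nonnegative tensors. The proof uses no flows, paths, exchange arguments or earlier existence theorems. It also covers integer matrices with upper bounds, and yields the adequacy results for differentiated energy services.

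## 1 Introduction

Many resource allocation problems can be recorded in a table whose rows are consumers and whose columns are sources or time slots. Demands fix the row sums, supplies fix the column sums, and forbidden assignments force zeros. Deciding whether an allocation exists is then a matrix completion problem.

For $(0,1)$-matrices without forced zeros, the problem was solved by Gale [1] and Ryser [2], and Krause [3] found a short proof. Anstee [4] allowed one forced zero per column, Brualdi and Dahl [5] a block of zeros, and Chen et al. [6] a staircase. Mo, Chen, Khong and Qiu [7] treated every pattern by means of a structure tensor, which has few elements when the pattern has few kinds of columns.

The proof in [7] first obtains one inequality for every pair of a row set and a column set, and then reduces this family to the tensor. The large family is Ore's criterion [8] for bipartite subgraphs with given degrees. It can be established by augmenting paths [9], by uncrossing tight sets [10], or through jump systems, as in the recent proof of Hoffman's circulation theorem by Li and DeVos [11].

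In this paper, we work with the tensor alone. The closest precedent is the proof of Hall's theorem by Halmos and Vaughan [12], which splits the problem if some inequality is tight and makes an arbitrary assignment otherwise. Mahmoodian [13] developed this scheme as the critical case method. Splitting into a restriction and a contraction also underlies the decomposition algorithm of submodular optimization [14, Section 8.2]. What we add is that tightness is unnecessary: the problem splits at the inequality of least slack, even when that slack is positive. We know of no earlier proof of the theorem along these lines. The theorem itself and its applications are due to [7].

Section 2 records two arithmetic facts. Section 3 gives the proof and compares it with earlier ones. Section 4 deduces the results on energy services, and Section 5 concludes.

*Notation.* We write $\mathbb N$ for the nonnegative integers, $[a]^+$ for $\max\{a,0\}$, and $\|\cdot\|_1$ for the sum of the absolute values of all elements. Inequalities between vectors, matrices or tensors are elementwise. The row index $n$ always runs from $1$ to $N$.

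## 2 Preliminary

Only the following facts are needed.

**(P1)** If $a_n\le b_n$ are integers, then every integer between $\sum_n a_n$ and $\sum_n b_n$ equals $\sum_n x_n$ for some integers $x_n\in[a_n,b_n]$. To see this, start from $x_n=a_n$ and add one unit at a time.

**(P2)** If $d\ge0$, then $\min\{a-d,b\}\ge\min\{a,b\}-d$ and $[a+d]^+\le[a]^++d$.

## 3 $(0,1)$-Matrix Completion

### 3.1 Mathematical Model

An *instance* consists of column sums $\boldsymbol h\in\mathbb N^T$, row sums $\boldsymbol r\in\mathbb N^N$ and a pattern matrix $F\in\mathbb N^{N\times T}$. Let $\mathcal A(\boldsymbol h,\boldsymbol r,F)$ be the class of matrices $A\in\mathbb N^{N\times T}$ with these sums and with $A\le F$. The problem of [7] is the case where $F$ is a $(0,1)$-matrix. Allowing larger elements changes nothing in the proof.

As in [7], indices $0=T_0<T_1<\dots<T_\lambda=T$ divide the columns into blocks such that, for $i=1,\dots,\lambda$,

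$$
F(:,T_{i-1}+1)=\dots=F(:,T_i),\qquad h_{T_{i-1}+1}\ge\dots\ge h_{T_i}. \tag{1}
$$

Every instance admits such blocks, since a block may be a single column. Let $\boldsymbol t$ be the vector of block sizes $t_i=T_i-T_{i-1}$.

An *index* is an integer vector $\boldsymbol k$ with $\boldsymbol 0\le\boldsymbol k\le\boldsymbol t$. Its *head* consists of the first $k_i$ columns of block $i$, for all $i$. The other columns form its *tail*. Put

$$
H(\boldsymbol k)=\sum_{j\text{ in the head of }\boldsymbol k}h_j,\qquad f_n(\boldsymbol k)=\sum_{i=1}^{\lambda}k_iF(n,T_i).
$$

The function $f_n$ is linear and nondecreasing. Row $n$ has room for $f_n(\boldsymbol k)$ units in the head and $f_n(\boldsymbol t-\boldsymbol k)$ units in the tail.

### 3.2 A Necessary and Sufficient Condition

In this notation, the structure tensor $W=W(\boldsymbol h,\boldsymbol r,F)$ of [7] has the elements

$$
W_{\boldsymbol k}=\|\boldsymbol h\|_1-H(\boldsymbol k)-\sum_n[r_n-f_n(\boldsymbol k)]^+. \tag{2}
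$$

When $\|\boldsymbol h\|_1=\|\boldsymbol r\|_1$, the identity $r-[r-f]^+=\min\{r,f\}$ turns this into

$$
W_{\boldsymbol k}=\sum_n\min\{r_n,f_n(\boldsymbol k)\}-H(\boldsymbol k). \tag{3}
$$

**Theorem 1** ([7, Theorem 10]). *Under (1), there is a matrix in $\mathcal A(\boldsymbol h,\boldsymbol r,F)$ if and only if $\|\boldsymbol h\|_1=\|\boldsymbol r\|_1$ and $W(\boldsymbol h,\boldsymbol r,F)\ge0$.*

**Proof.** If such a matrix exists, then the totals agree, and its $n$th row has at most $\min\{r_n,f_n(\boldsymbol k)\}$ units in the head of $\boldsymbol k$. Hence $W_{\boldsymbol k}\ge0$ by (3).

We prove the converse by induction on $T$. By (2), the inequality $W_{\boldsymbol t}\ge0$ says that $r_n\le f_n(\boldsymbol t)$ for all $n$. If $T=1$, the single column $\boldsymbol r$ is therefore the required matrix. Let $T\ge2$.

*1) Divide the Row Sums*

Among the indices other than $\boldsymbol 0$ and $\boldsymbol t$, choose $\boldsymbol k$ with $W_{\boldsymbol k}$ smallest. Put

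$$
a_n=[r_n-f_n(\boldsymbol t-\boldsymbol k)]^+,\qquad b_n=\min\{r_n,f_n(\boldsymbol k)\}.
$$

Then $a_n\le b_n$, because $r_n\le f_n(\boldsymbol t)$. The tail of $\boldsymbol t-\boldsymbol k$ consists of the last $k_i$ columns of each block, so by (1) its column sums add up to at most $H(\boldsymbol k)$. Thus $W_{\boldsymbol t-\boldsymbol k}\ge0$ in (2) and $W_{\boldsymbol k}\ge0$ in (3) give

$$
\sum_n a_n\le H(\boldsymbol k)\le\sum_n b_n .
$$

By (P1), there are integers $x_n\in[a_n,b_n]$ with sum $H(\boldsymbol k)$. Take any such integers, and set $y_n=r_n-x_n$ and $d_n=b_n-x_n\ge0$. Then

$$
x_n=\min\{r_n,f_n(\boldsymbol k)\}-d_n,\qquad y_n=[r_n-f_n(\boldsymbol k)]^++d_n,\qquad \sum_n d_n=W_{\boldsymbol k}. \tag{4}
$$

*2) Complete the Head and the Tail*

Restrict $\boldsymbol h$ and $F$ to the head of $\boldsymbol k$ and prescribe the row sums $\boldsymbol x$. Do the same for the tail, with the row sums $\boldsymbol y$. Both instances have fewer than $T$ columns, have equal totals, and inherit (1). (An empty block is ignored, its coordinate in every index being zero.) Call their tensors $W^{\rm head}$ and $W^{\rm tail}$.

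For $\boldsymbol 0\le\boldsymbol l\le\boldsymbol k$, we obtain from (3), (4) and (P2) that

$$
\begin{aligned}
W^{\rm head}_{\boldsymbol l}&=\sum_n\min\{x_n,f_n(\boldsymbol l)\}-H(\boldsymbol l)\\
&\ge\sum_n\big(\min\{r_n,f_n(\boldsymbol l)\}-d_n\big)-H(\boldsymbol l)=W_{\boldsymbol l}-W_{\boldsymbol k}.
\end{aligned}
$$

For $\boldsymbol k\le\boldsymbol l\le\boldsymbol t$, we obtain from (2), (4) and (P2) that

$$
\begin{aligned}
W^{\rm tail}_{\boldsymbol l-\boldsymbol k}&=\|\boldsymbol h\|_1-H(\boldsymbol l)-\sum_n[y_n-f_n(\boldsymbol l-\boldsymbol k)]^+\\
&\ge\|\boldsymbol h\|_1-H(\boldsymbol l)-\sum_n\big([r_n-f_n(\boldsymbol l)]^++d_n\big)=W_{\boldsymbol l}-W_{\boldsymbol k}.
\end{aligned}
$$

By the choice of $\boldsymbol k$, these bounds are nonnegative whenever $\boldsymbol l\notin\{\boldsymbol 0,\boldsymbol t\}$. The two remaining elements are $W^{\rm head}_{\boldsymbol 0}=0$ and $W^{\rm tail}_{\boldsymbol t-\boldsymbol k}=0$. The latter vanishes because $x_n\ge a_n$ gives $y_n\le f_n(\boldsymbol t-\boldsymbol k)$.

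By induction, both instances can be completed. Since $\boldsymbol x+\boldsymbol y=\boldsymbol r$, the columns of the two completions, put in their original places, form a matrix in $\mathcal A(\boldsymbol h,\boldsymbol r,F)$. ∎

The following example shows the role of the smallest element.

**Example 2.** Let $\boldsymbol h=(3,2,1)$, $\boldsymbol r=(2,2,1,1)$ and $\boldsymbol t=(2,1)$. Let $F$ be the $4\times3$ $(0,1)$-matrix whose only zero is $F(4,3)$. The tensor is

$$
\begin{array}{c|ccc}
 & k_1=0 & k_1=1 & k_1=2\\ \hline
k_2=0 & 0&1&1\\
k_2=1 & 2&2&0
\end{array}
$$

No nontrivial inequality is tight. At the minimizing index $(1,0)$, the head is the first column, and the proof shows that all four ways of placing its three ones extend to a completion. At the index $(1,1)$, which is not minimizing, the vector $\boldsymbol x=(2,2,0,0)$ satisfies the bounds of part 1 and has the right sum. It does not extend, because two rows cannot supply three ones to the first column.

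### 3.3 Complexity Analysis and Comparison

The proof in [7] builds a network and invokes the Integral Flow and Max-Flow-Min-Cut theorems. It then eliminates the row sets from the $2^{N+T}$ cut inequalities by an optimization lemma, and moves each column set to a head by repeated exchanges. Quoting Ore's criterion shortens that text, but leaves the existence argument to the quoted theorem.

The self-contained alternatives each need a further mechanism:

- The path argument [9], even when run directly on the matrix, needs an auxiliary digraph, a rerouting step and the analysis of a reachable set.
- The uncrossing argument [10] needs a submodular identity for pairs of tight sets.
- The jump-system argument [11] needs closure under sums and two exchange lemmas.

Each produces a violated inequality on an arbitrary set, which must still be converted into an element of $W$. The proof above needs neither such a mechanism nor the conversion. It makes one extremal choice and two estimates, and it uses no feasibility inequalities other than those of the theorem. Unlike the Halmos–Vaughan scheme, it has no second case that fixes a single matrix element. Such a step would in general destroy the blocks (1), whereas splitting preserves them.

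The proof is also an algorithm. It makes $T-1$ splits, and each evaluates one tensor with at most $\prod_i(t_i+1)\le(T/\lambda+1)^\lambda$ elements. If the indices are visited so that consecutive ones differ by one unit in one coordinate, each element costs $\mathcal O(N)$ arithmetic operations. A matrix is therefore found in

$$
\mathcal O\big(NT\,(T/\lambda+1)^\lambda\big)
$$

operations. This is linear in $N$, while the bound $\mathcal O\big((N+T)(T/\lambda+1)^\lambda\|F\|_1\big)$ stated in [7] is quadratic in $N$. For large $\lambda$, flow algorithms remain preferable to both.

## 4 Differentiated Energy Services

### 4.1 Supply/Demand Matching

In the energy model of [7], load $n$ needs $r_n$ units, time slot $j$ offers $h_j$ units, and load $n$ may draw at most $F(n,j)$ units in slot $j$. The basic services have $F(n,j)\in\{0,1\}$. The rate-constrained services have $F(n,j)\in\{0,\bar r_n\}$, where $\bar r_n$ is the ceiling rate of load $n$, and (2) is then the modified tensor of [7, Section 5]. We can thus treat both at once.

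The supply $\boldsymbol h$ is *adequate* if some $A\in\mathbb N^{N\times T}$ with $A\le F$ has row sums $\boldsymbol r$ and column sums at most $\boldsymbol h$.

**Corollary 3** ([7]). *Under (1), the supply is adequate exactly when $W(\boldsymbol h,\boldsymbol r,F)\ge0$.*

**Proof.** In any allocation, load $n$ draws at least $[r_n-f_n(\boldsymbol k)]^+$ units from the tail of $\boldsymbol k$. Hence $W_{\boldsymbol k}\ge0$.

Conversely, let $W\ge0$ and $s=W_{\boldsymbol 0}=\|\boldsymbol h\|_1-\|\boldsymbol r\|_1$. Add a load with demand $s$ and with bound $s$ in every slot. The totals now agree, $W_{\boldsymbol 0}$ becomes zero, and the other elements are unchanged. Apply Theorem 1 and delete the added row. ∎

### 4.2 Adequacy Gap

The *adequacy gap* is the least $\|\boldsymbol p\|_1$ over all purchases $\boldsymbol p\in\mathbb N^T$ for which $\boldsymbol h+\boldsymbol p$ is adequate. We assume $r_n\le f_n(\boldsymbol t)$ for all $n$, since otherwise no purchase suffices.

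**Corollary 4** ([7]). *Under (1), the adequacy gap is $g=-\min_{\boldsymbol k}W_{\boldsymbol k}$.*

**Proof.** We have $g\ge0$ because $W_{\boldsymbol t}=0$. If $\boldsymbol h+\boldsymbol p$ is adequate, counting the units in the tail of $\boldsymbol k$ gives $W_{\boldsymbol k}+\|\boldsymbol p\|_1\ge0$ for every $\boldsymbol k$. So the gap is at least $g$.

Now add a block consisting of one slot, with supply $g$ and with bound $r_n$ for load $n$. The elements of the new tensor are the numbers $W_{\boldsymbol k}+g$ and $\|\boldsymbol h\|_1-H(\boldsymbol k)$. All are nonnegative, so Corollary 3 provides an allocation. Move each unit in the added slot to an original slot where the same load has unused room, which is possible because $r_n\le f_n(\boldsymbol t)$. Buying one unit in the receiving slot for each move makes the supply adequate, with at most $g$ units bought. ∎

## 5 Conclusions and Future Work

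The structure-tensor theorem follows from one observation. Dividing the row sums at an index $\boldsymbol k$ lowers each inherited tensor element by at most $W_{\boldsymbol k}$, so splitting at a smallest nontrivial element preserves nonnegativity. The case $\lambda=1$ with $F$ all ones proves the Gale–Ryser theorem in the same way.

A natural next question is whether a similar split applies to symmetric $(0,1)$-matrices with zero diagonal, where parity conditions arise.
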